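\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ss}{\Sigma_\star}
\newcommand{\Ts}{\Theta_\star}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mle}{mle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\avg}{avg}

\title{Robustly Learning Gaussian Graphical Models via Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

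\begin{document}
\maketitle

\begin{abstract}
We consider learning a Gaussian graphical model with a known graph, in total variation distance, when an adversary replaces an $\eps$-fraction of the samples. A model with $d$ variables and $m$ parameters can be learned from about $m$ clean samples. The known polynomial-time robust algorithms either use about $d^2$ samples or need the model to be well conditioned.

We show that $\tO(m/\eps^2)$ samples give error $O(\eps\log(1/\eps))$ in polynomial time, for every graph and every condition number. This sample size is optimal up to logarithmic factors. The algorithm draws $O(\log d)$ batches, and alternates gradient descent on sample weights with ordinary maximum likelihood fits. It rests on a structural theorem: reweighting for the sufficient statistics, and for one low-rank compression of them, shrinks the divergence to the true model by a constant factor. A second algorithm, based on semidefinite programming, needs only one batch. It applies to every $m$-dimensional linear space of precision matrices, with a sample size that does not depend on $d$.
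\end{abstract}

\section{Introduction}

Gaussian graphical models~\cite{Dem72} describe the dependence among many variables with few parameters. A graph $H$ on $d$ vertices specifies the centered Gaussians whose precision matrix $\Theta=\Sigma^{-1}$ is supported on the diagonal and the edges of $H$. The model has $m=d+|E(H)|$ parameters, and learning it to total variation distance $\eps$ takes on the order of $m/\eps^2$ clean samples~\cite{DMR20}. For a sparse graph this is far below the $d^2/\eps^2$ samples needed for an unstructured Gaussian. This paper asks whether the saving survives the following kind of corruption.

\begin{definition}[Strong Contamination Model]\label{def:adv}
When the algorithm requests a \emph{batch} of size $N$, fresh independent points $x_1,\dots,x_N$ are drawn from the unknown distribution. An adversary, who sees these points and everything that has happened before, replaces at most $\eps N$ of them arbitrarily. The algorithm receives the resulting \emph{$\eps$-corrupted} batch.
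\end{definition}

An algorithm that uses one batch faces the strongest adversary. Guarantees for several batches still cover Huber's model~\cite{Hub64} and total variation contamination.

The first efficient robust estimators for high-dimensional Gaussians were given in~\cite{DKKLMS16,LRV16}. The algorithm of~\cite{DKKLMS16} learns any Gaussian to error $\tO(\eps)$ from $\tO(d^2/\eps^2)$ samples. Cheng, Diakonikolas, Ge and Soltanolkotabi~\cite{CDGS20} later showed that, for the mean, it is enough to run gradient descent on sample weights so as to reduce the spectral norm of the weighted covariance. They asked how far first-order methods reach in robust statistics, and named covariance estimation as a next case.

A graphical model is determined by the mean of its $m$ sufficient statistics, so one would like to apply their method to these statistics. The difficulty is the choice of norm. The right one is given by the Fisher information, which depends on the unknown model. If the Fisher information is known in advance up to a constant factor, then $\tO(m/\eps^2)$ samples suffice~\cite{DKSS21}. Basic examples are far from this regime: the Gaussian free field on a square grid has condition number of order $d$. One could try to whiten the data first with a rough robust estimate of the covariance. However, for general Gaussians, even a factor-two spectral approximation requires nearly $d^2$ samples from efficient Statistical Query (SQ) algorithms~\cite{DKS17}. This leads to the following question:
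\begin{quote}\it
Can every Gaussian graphical model be learned robustly and efficiently from a number of samples nearly linear in its number of parameters? Can gradient descent do it?
\end{quote}
\emph{We answer both parts affirmatively.}

We work with any \emph{linear concentration model}. The algorithm is given a basis of an $m$-dimensional space $V$ of symmetric $d\times d$ matrices. The clean samples come from $\NN(0,\Ss)$, where $\Ts=\Ss^{-1}\in V$. The algorithm is also given a number $\kappa\ge2$ such that, after scaling, $I\preceq\Ss\preceq\kappa I$. This number affects only the running time, and only through $\log\kappa$.

\subsection{Overview of Results and Contributions}

For a positive semidefinite (PSD) matrix $U$, let $\norm{A}_U=\norm{U^{1/2}AU^{1/2}}_F$. Under $\NN(0,U)$, the statistic $x^\top Ax$ has variance $2\norm{A}_U^2$. Let $\Delta_{N,\alpha}$ be the set of probability vectors $w\in\R^N$ with all $w_i\le 1/((1-\alpha)N)$. Given a linear space $\cA$ of symmetric matrices and a guess $U$ for $\Ss$, the non-convex formulation of~\cite{CDGS20} becomes
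\begin{equation}\label{eq:obj}
\text{minimize}\quad f(w)=\max_{A\in\cA,\ \norm{A}_U\le1}\ \Var_{i\sim w}\big[x_i^\top Ax_i\big]
\quad\text{over}\quad w\in\Delta_{N,2\eps}.
\end{equation}
If $U\succeq\Ss$, any stationary point estimates $\tr(A\Ss)$ to within $O(\sqrt\eps)\norm{A}_U$ for all $A\in\cA$.

When $\cA$ contains all symmetric matrices, the weighted second moment matrix gives a better $U$, and one can iterate~\cite{CDGW19}. With $\cA=V$ this can fail. Outliers can inflate the second moment matrix in a direction that the sufficient statistics do not expose, and then use the inflated norm to hide a bias. Section~\ref{sec:example} gives an example with $m=2$.

Our main structural result says that one more space of dimension at most $m$ repairs this. Below, $D$ is twice the symmetrized Kullback--Leibler divergence.

\begin{theorem}[informal statement]\label{thm:informal}
Let $\Theta\in V$ be an estimate at divergence $D$ from $\Ts$. Let $\Pi$ project onto $O(D+1)$ directions, outside of which $\Ss$ is at most a constant times $\Theta^{-1}$. Then stationary points of~\eqref{eq:obj} for the two spaces $\Pi V\Pi$ and $V$ yield a new estimate at divergence at most $(D+1)/1000$.
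\end{theorem}

The formal statement is Theorem~\ref{thm:struct}. The idea is as follows. The unknown matrix $\Pi\Ts\Pi$ is PSD and lies in the known space $\Pi V\Pi$. Its quadratic form has mean $O(D+1)$ on clean data. For PSD matrices $A$ the error of~\eqref{eq:obj} is at most a small multiple of $\tr(AU)$, so iteration does remove it. We obtain an upper bound on $\Ss$ that may be far too large in some directions, but whose excess is only $O(D+1)$ when paired with $\Ts$. This is all that a damped likelihood step needs.

Repeating the step gives our first algorithm. In both theorems below, $\eps$ is at most a universal constant $\eps_0>0$.

\begin{theorem}\label{thm:gd}
There is an algorithm that draws $O(\log d)$ $\eps$-corrupted batches of total size $\tO((m+d)/\eps^2)$ and, with probability at least $0.99$, outputs a positive definite $\widehat\Theta\in V$ with
\begin{equation}\label{eq:goal}
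d_{\mathrm{TV}}\big(\NN(0,\widehat\Theta^{-1}),\,\NN(0,\Ss)\big)=O(\eps\log(1/\eps)).
\end{equation}
It makes $O(\log d\,\log\kappa+\log(1/\eps))$ runs of projected sub-gradient descent on sample weights, each from an arbitrary starting point, and $O(\log d)$ ordinary maximum likelihood fits. Its running time is $\mathrm{poly}(d,1/\eps,\log\kappa)$.
\end{theorem}

A graphical model has $m\ge d$, so the sample size is $\tO(m/\eps^2)$. For graphs of bounded degree, this improves the dependence on $d$ from quadratic to nearly linear. By~\cite{DMR20}, it is optimal up to logarithmic factors for every graph, even without outliers. For the complete graph, the error matches the SQ lower bound of~\cite{DKS17}.

Our second result removes both the extra batches and the term $d$. The price is a large semidefinite program.

\begin{theorem}\label{thm:sdp}
There is an algorithm that draws one $\eps$-corrupted batch of size $\tO(m/\eps^2)$, runs in time $\mathrm{poly}(d,1/\eps,\log\kappa)$, and with probability at least $0.99$ outputs a positive definite $\widehat\Theta\in V$ satisfying~\eqref{eq:goal}.
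\end{theorem}

Thus, up to logarithmic factors, no linear concentration model has a gap between the statistical and the computational sample complexity of robust learning.

\subsection{Related Work}

The closest result is that of Diakonikolas, Kane, Stewart and Sun~\cite{DKSS21}. They learn an exponential family with $m$ parameters to error $O(\eps\log(1/\eps))$ from $\tO(m/\eps^2)$ samples under total variation contamination. They assume that the covariance of the sufficient statistics is within a constant factor of the identity throughout the parameter set. The robust gradient method of~\cite{PSBR20} also has an error that depends on the conditioning. For an arbitrary graph and arbitrary conditioning, the best previous bound known to us is $\tO(d^2/\eps^2)$, obtained by ignoring the graph~\cite{DKKLMS16,CDGW19,LY20}.

Robust learning of graphical models with known structure was raised in~\cite{CDKS18}, which treats discrete Bayesian networks; see also~\cite{CL21}. Recovering an unknown graph is a different problem. It is studied with outliers in~\cite{LLC19,SMD25}, and for ill-conditioned models without outliers in~\cite{KKMM20}.

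The landscape of robust mean estimation was analyzed in~\cite{CDGS20,ZJS22} and, recently, in~\cite{ORT26}. Zhu, Jiao and Steinhardt~\cite{ZJS22} showed that normalizing fourth moments by the weighted covariance creates bad stationary points. This is why we hold the norm fixed during each run of gradient descent.

Several of our ingredients are known. Lemma~\ref{lem:reweight} is the guarantee of~\cite{CDGS20} for quadratic statistics, proved with the regret argument of~\cite{ZJS22,HLZ20}. The iteration in Lemma~\ref{lem:dominate} and the refinement in Lemma~\ref{lem:refine} are adapted from~\cite{CDGW19,DKSS21}. Appendix~\ref{app:sdp} uses the sum-of-squares method of~\cite{HL18,KSS18}. What is new, to our knowledge, is Theorem~\ref{thm:struct}, and the use in Appendix~\ref{app:sdp} of the constraint $\Theta\Sigma=I$ in place of a certificate for all fourth moments.

\subsection{Roadmap}

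Section~\ref{sec:prelim} fixes notation and states what one run of gradient descent achieves. Section~\ref{sec:struct} proves the structural theorem, and Section~\ref{sec:algo} derives Theorem~\ref{thm:gd} from it. Section~\ref{sec:disc} lists open questions. Appendix~\ref{app:const} sets the constants, Appendix~\ref{app:missing} proves the background lemmas, and Appendix~\ref{app:sdp} proves Theorem~\ref{thm:sdp}.

\section{Preliminaries and Background}\label{sec:prelim}

\paragraph{Notation.}
We assume $d\ge2$ and write $\ell=\ln(1/\eps)$. The notation $\tO(\cdot)$ hides factors polylogarithmic in its argument. For symmetric matrices, $\ip{A,B}=\tr(AB)$, and $A_+$ is the positive part of $A$. The seminorm $\norm{A}_U$ is increasing in $U$, and
\begin{equation}\label{eq:psd}
\norm{A}_{aU}=a\norm{A}_U\ \text{ for } a\ge0,\qquad \norm{A}_U\le\ip{A,U}\ \text{ for } A\succeq0 .
\end{equation}
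For a weight vector $w$, we write $\E_w$ and $\Var_w$ for the weighted mean and variance over a batch, and $M_w=\sum_iw_ix_ix_i^\top$.

A change of coordinates $x\mapsto Lx$ sends covariances $U$ to $LUL^\top$. It sends precision matrices and the matrices $A$ in~\eqref{eq:obj} to $L^{-\top}AL^{-1}$. It preserves $x^\top Ax$, $\ip{A,U}$, $\norm{A}_U$ and the divergences below. \emph{Whitening by} $\Theta\in V$ means taking $L=\Theta^{1/2}$, after which $\Theta=I\in V$.

\paragraph{Framework.}
For $S\succ0$, the maximum likelihood fit $\mle(S)$ is the unique minimizer of the strictly convex function $\ip{\Theta,S}-\ln\det\Theta$ over positive definite $\Theta\in V$. It satisfies
\begin{equation}\label{eq:mle}
\ip{A,\mle(S)^{-1}}=\ip{A,S}\qquad\text{for all }A\in V.
\end{equation}
We count arithmetic operations, and treat $\mle$ and eigendecompositions as exact. Both can be computed to exponentially small error in polynomial time. This is enough, because the matrices we invert or pass to $\mle$ have eigenvalues between $2^{-p}$ and $2^{p}$ with $p=\mathrm{poly}(d,1/\eps,\log\kappa)$.

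Let $\Theta_1,\Theta_2\succ0$, and let $\lambda_j$ be the eigenvalues of $\Theta_2^{-1}\Theta_1$. Define
\begin{align*}
B(\Theta_1,\Theta_2)&=\sum_j(\lambda_j-1-\ln\lambda_j)\ \ge 0,\\
D(\Theta_1,\Theta_2)&=B(\Theta_1,\Theta_2)+B(\Theta_2,\Theta_1)=\sum_j(\lambda_j+\lambda_j^{-1}-2)=\ip{\Theta_1-\Theta_2,\ \Theta_2^{-1}-\Theta_1^{-1}}.
\end{align*}
The quantity $B/2$ is a Kullback--Leibler divergence between the two Gaussians. By Pinsker's inequality, their total variation distance is at most $\sqrt D/2$.

\begin{lemma}\label{lem:div}
Let $M\succ0$ and $D=D(M,I)$. Then:
\begin{enumerate}
\item[(a)] $\tr(M-2I)_+\le D$. Hence $\tr(RM)\le2k+D$ for every orthogonal projector $R$ of rank $k$. The same holds for $M^{-1}$.
\item[(b)] $\norm{M-I}_F^2\le D^2+2D$.
\item[(c)] $\norm{M-I}_F\le1+2B(M,I)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e=\lambda+\lambda^{-1}-2\ge0$. Part (a) follows from $\lambda^{\pm1}-2\le e$. Part (b) follows from $(\lambda-1)^2+(\lambda^{-1}-1)^2=e^2+2e$. For (c), let $r=\norm{M-I}_F$. For $-1<t\le r$ we have $t-\ln(1+t)=\int_0^t\frac{s\,ds}{1+s}\ge\frac{t^2}{2(1+r)}$. Summing over $t=\lambda_j-1$ gives $B(M,I)\ge\frac{r^2}{2(1+r)}\ge\frac{r-1}2$.
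\end{proof}

\paragraph{Conditions on the Good Samples.}
We use $c_1,c_2,c_3$ for universal constants (see Appendix~\ref{app:const}), and we assume that $\eps N$ is an integer. In a given batch, fix a set $G$ of $(1-\eps)N$ indices that the adversary left alone, and let $w^\star$ be uniform on $G$. Call a weight vector \emph{clean} if it lies in $\Delta_{N,4\eps}$ and is supported on $G$. The batch is \emph{$\cA$-regular} if, for all clean $q$, all $A\in\cA$ and all $i\in G$,
\begin{align}
\big|\E_q[x^\top Ax]-\ip{A,\Ss}\big|&\le c_1\eps\ell\,\norm{A}_{\Ss},\label{eq:R1}\\
\big|\Var_q[x^\top Ax]-2\norm{A}_{\Ss}^2\big|&\le c_1\eps\ell^2\norm{A}_{\Ss}^2,\label{eq:R2}\\
x_i^\top\Ts x_i&\le2dN.\label{eq:R3}
\end{align}
The batch is \emph{spanning} if $\frac34\Ss\preceq M_q\preceq2\Ss$ for all clean $q$.

\begin{lemma}\label{lem:conc}
Fix a space $\cA$ of dimension at most $m$ before the batch is drawn, and let $0<\zeta<1$. For a large enough $N=\tO(m/(\eps\zeta)^2)$, the batch is $\cA$-regular with probability at least $1-\zeta$. For a large enough $N=\tO(d/(\eps\zeta)^2)$, it is spanning with probability at least $1-\zeta$. The same holds for all larger $N$.
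\end{lemma}

Every $w\in\Delta_{N,2\eps}$ has a large overlap with $w^\star$. Indeed, $\sum_i\min(w_i,w_i^\star)=2-\sum_i\max(w_i,w_i^\star)\ge2-\frac1{1-2\eps}\ge1-3\eps$. Since $(1-\eps)(1-3\eps)\ge1-4\eps$, we can write
\begin{equation}\label{eq:overlap}
\min(w,w^\star)=(1-t)q\qquad\text{with }t\le3\eps\text{ and }q\text{ clean}.
\end{equation}
In particular, whatever the points outside $G$ are, a spanning batch satisfies
\begin{equation}\label{eq:lower}
M_w\succeq\tfrac12\Ss\qquad\text{for all }w\in\Delta_{N,2\eps}.
\end{equation}

\paragraph{Background on Robust Mean Estimation via Gradient Descent.}
For $U\succ0$, the procedure $\textsc{Reweight}(\cA,U)$ works on a copy of a batch in which every point with $x^\top U^{-1}x>4dN$ is replaced by $0$. It runs $\mathrm{poly}(d,N,1/\eps)$ steps of projected sub-gradient descent on~\eqref{eq:obj} from any starting point. Each step needs a top eigenvector of a matrix of order $\dim\cA$. The procedure returns $S=M_w$ for the iterate $w$ with the smallest objective value.

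\begin{lemma}[after \cite{CDGS20,ZJS22,HLZ20}]\label{lem:reweight}
Suppose that the batch is $\cA$-regular and that $(1-\beta)U\preceq\Ss\preceq(1+\beta)U$ for some $\beta\in[0,1]$. Then $S=\textsc{Reweight}(\cA,U)$ satisfies
\[
|\ip{A,S-\Ss}|\le c_2\big(\eps\ell+\sqrt{\eps\beta}\big)\norm{A}_U\qquad\text{for all }A\in\cA .
\]
The same bound holds for $M_w$ at every first-order stationary point $w$ of~\eqref{eq:obj}. If the batch is spanning, then also $S\succeq\frac12\Ss$.
\end{lemma}

Whenever $U\succeq\Ss$, the lemma applies with $\beta=1$. We write $\eta=c_2(\eps\ell+\sqrt\eps)$ for the resulting error factor. Lemmas~\ref{lem:conc} and~\ref{lem:reweight} are proved in Appendix~\ref{app:missing}.

\section{Structural Result: Two Spaces of Statistics Suffice}\label{sec:struct}

This section is deterministic. We whiten by the current estimate, so that it equals $I\in V$, and we write $D=D(I,\Ts)$. Let $\gamma=10^{-6}$. We choose $\eps_0$ so that $\eta\le\gamma/48$. Section~\ref{sec:algo} shows how gradient descent provides each of the three hypotheses below.

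\begin{theorem}[One round contracts the divergence]\label{thm:struct}
Suppose that
\begin{enumerate}
\item[(i)] $\Pi$ is an orthogonal projector of rank at most $D+1$, and $(I-\Pi)\Ss(I-\Pi)\preceq12I$;
\item[(ii)] $W\succeq\Ss$, and $\ip{A,W}\le5\ip{A,\Ss}$ for every PSD matrix $A\in\Pi V\Pi$.
\end{enumerate}
Let $Z=\Pi W\Pi$ and $U=24(I+Z)$. Then $U\succeq\Ss$. Suppose further that
\begin{enumerate}
\item[(iii)] $S\succeq0$, and $|\ip{A,S-\Ss}|\le\eta\norm{A}_U$ for every $A\in V$.
\end{enumerate}
Then $\Theta'=\mle\big((1-\gamma)S+\gamma(I+Z)\big)$ satisfies $D(\Theta',\Ts)\le(D+1)/1000$.
\end{theorem}

The theorem does not claim that $U$ is within a constant factor of $\Ss$. The proof only needs to control $\norm{A}_U$ for the single matrix $A=\Ts-\Theta'$. It does so through the potential
\[
\Psi(M)=B(M,I)+\ip{M,Z},\qquad M\succ0 .
\]
The first lemma shows that $\Psi(\Ts)$ is small. The second shows that $\Psi$ controls the norm. The term $\gamma(I+Z)$ in the likelihood step acts as a penalty on $\Psi(\Theta')$, which handles the other end of the difference $\Ts-\Theta'$.

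\begin{lemma}[The correction is small against the true precision matrix]\label{lem:Z}
Under (i) and (ii), we have $\Ss\preceq24(I+Z)$, $\ \tr Z\le15(D+1)$, and $\ip{\Ts,Z}\le370(D+1)$.
\end{lemma}

\begin{lemma}[The potential controls the norm]\label{lem:norm}
For all $M\succ0$ and $Z\succeq0$, we have $\norm{M-I}_{I+Z}\le1+\tr Z+2\Psi(M)$.
\end{lemma}

We prove these lemmas in Sections~\ref{sec:Z} and~\ref{sec:norm}, after deducing the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:struct}]
The bound $U\succeq\Ss$ is part of Lemma~\ref{lem:Z}. Let $\Sigma'=(\Theta')^{-1}$, $D'=D(\Theta',\Ts)$ and $A=\Ts-\Theta'\in V$. Rearranging~\eqref{eq:mle} gives
\[
(1-\gamma)\ip{A,\Sigma'-\Ss}+\gamma\ip{A,\Sigma'-I-Z}=(1-\gamma)\ip{A,S-\Ss}.
\]
The first inner product equals $D'$. For the second, expanding the definition of $B$ gives the three-point identity of mirror descent~\cite{CT93}:
\[
\ip{A,\Sigma'-I}=\ip{\Ts,\Sigma'}-d+\tr\Theta'-\tr\Ts=B(\Ts,\Theta')+B(\Theta',I)-B(\Ts,I).
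\]
Therefore $\ip{A,\Sigma'-I-Z}\ge\Psi(\Theta')-\Psi(\Ts)$. For the right-hand side, we use (iii), the triangle inequality, and Lemma~\ref{lem:norm} with $M=\Ts$ and $M=\Theta'$:
\[
|\ip{A,S-\Ss}|\le\frac\gamma2\norm{A}_{I+Z}\le\gamma\big(1+\tr Z+\Psi(\Ts)+\Psi(\Theta')\big).
\]
The terms $\gamma\Psi(\Theta')$ cancel, which leaves
\[
(1-\gamma)D'\le\gamma\big(1+\tr Z+2\Psi(\Ts)\big).
\]
Since $B(\Ts,I)\le D$, Lemma~\ref{lem:Z} gives $\Psi(\Ts)\le371(D+1)$. Thus $(1-\gamma)D'\le758\gamma(D+1)$, and $D'\le(D+1)/1000$.
\end{proof}

\subsection{Bounding the Low-Rank Correction}\label{sec:Z}

The main point of Lemma~\ref{lem:Z} is a bound on $\tr(\Ts\Pi\Ss\Pi)$. Both $\Ts$ and $\Ss$ may have eigenvalues of order $D$, so bounding them separately would give $D^2$. To get a linear bound, we pass to the complementary projector, on which $\Ss$ is bounded.

\begin{proof}[Proof of Lemma~\ref{lem:Z}]
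Let $k\le D+1$ be the rank of $\Pi$, and let $\Pi^\perp=I-\Pi$. By (i) and (ii),
\[
\Ss\preceq2\Pi\Ss\Pi+2\Pi^\perp\Ss\Pi^\perp\preceq2Z+24I\preceq24(I+Z).
\]
Since $I\in V$, the matrix $\Pi$ is a PSD member of $\Pi V\Pi$. By (ii) and Lemma~\ref{lem:div}(a),
\[
\tr Z=\ip{\Pi,W}\le5\tr(\Pi\Ss)\le5(2k+D)\le15(D+1).
\]

Next, let $P=\Ts^{1/2}\Pi\Ss^{1/2}$ and $Q=\Ts^{1/2}\Pi^\perp\Ss^{1/2}$. Then $P+Q=I$, and $P$ has rank $k$. Let $R$ be the orthogonal projector onto the column space of $P$, so that $P=RP=R-RQ$. By (i) and Lemma~\ref{lem:div}(a),
\[
\norm{RQ}_F^2=\tr\big(R\,\Ts^{1/2}\,\Pi^\perp\Ss\Pi^\perp\,\Ts^{1/2}R\big)\le12\tr(R\Ts)\le12(2k+D).
\]
It follows that
\[
\ip{\Pi\Ts\Pi,\Ss}=\norm{P}_F^2\le2\norm{R}_F^2+2\norm{RQ}_F^2\le50k+24D\le74(D+1).
\]
The matrix $\Pi\Ts\Pi$ is also a PSD member of $\Pi V\Pi$. By (ii), $\ip{\Ts,Z}=\ip{\Pi\Ts\Pi,W}\le370(D+1)$.
\end{proof}

\subsection{Bounding the Norm by the Potential}\label{sec:norm}

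\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Let $E=M-I$ and $z=\ip{M+I,Z}$. We expand
\[
\norm{E}_{I+Z}^2=\norm{E}_F^2+2\ip{E^2,Z}+\norm{E}_Z^2 .
\]
Every eigenvalue $\lambda$ of $M$ satisfies $(\lambda-1)^2\le\norm{E}_F(\lambda+1)$. Hence $E^2\preceq\norm{E}_F(M+I)$, and $\ip{E^2,Z}\le\norm{E}_F\,z$. By~\eqref{eq:psd}, $\norm{E}_Z\le\norm{M}_Z+\norm{I}_Z\le z$. Therefore $\norm{E}_{I+Z}\le\norm{E}_F+z$. By Lemma~\ref{lem:div}(c), this is at most $1+2B(M,I)+\ip{M,Z}+\tr Z$.
\end{proof}

\subsection{Why the Second Space Is Needed}\label{sec:example}

We give a corrupted distribution whose sufficient statistics have essentially no more variance than a Gaussian with the same second moments would give them, but whose maximum likelihood fit is wrong.

Fix $\eps$ and let $k$ be large. Take $d=2k+1$, $\Ss=I$, $A_0=\diag(1,\,k^{-1/2}I_k,\,-k^{-1/2}I_k)$ and $V=\mathrm{span}(I,A_0)$. An outlier has three independent blocks, each uniform on a sphere. The first block has squared norm $\eps^{-2}$. The other two have squared norms $k\pm O_\eps(\sqrt k)$, chosen so that $x^\top x=d$ and $x^\top A_0x=1+1/\eps$. Mix these outliers into $\NN(0,I)$ with weight $\eps$, and let $S$ be the second moment matrix of the mixture.

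The matrix $S$ is diagonal, with $S_{11}\ge1/\eps$ and all other entries $1+o(1)$ as $k\to\infty$. For $A=aI+bA_0$, the variance of $x^\top Ax$ under the mixture is at most $2\norm{A}_F^2+b^2/\eps$. For large $k$,
\[
\norm{A}_F^2\le(1+\eps/2)\norm{A}_S^2\qquad\text{and}\qquad\norm{A}_S^2\ge\frac{(a+b)^2+a^2}{\eps^2}\ge\frac{b^2}{2\eps^2}.
\]
So the variance is at most $(2+3\eps)\norm{A}_S^2$ for all $A\in V$. On the other hand, $\ip{A_0,S-I}=1$ and $\norm{A_0}_F=\sqrt3$. By~\eqref{eq:mle}, $\norm{\mle(S)^{-1}-I}_F\ge1/\sqrt3$, however small $\eps$ is.

\section{Algorithmic Result: Learning the Model via Gradient Descent}\label{sec:algo}

Algorithm~\ref{alg:main} uses three subroutines besides \textsc{Reweight}.
\begin{itemize}
\item $\textsc{Dominate}(\cA)$ starts from $U_0=\kappa I$ in the original coordinates. It sets $U_{j+1}=2\,\textsc{Reweight}(\cA,U_j)$, and returns $U_J$ for $J=\lceil\log_2\kappa\rceil$.
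\item $\textsc{Locate}(\Theta)$ whitens by $\Theta$ and, in a copy of the batch, replaces every point with $\norm{x}_2^2>12d^2N$ by $0$. It uses projected sub-gradient descent to minimize the convex function $h(w)=\tr(M_w-4I)_+$ over $\Delta_{N,2\eps}$, to additive error $1$. It returns the projector onto the eigenvectors of $M_w$ with eigenvalue above $6$.
\item $\textsc{Refine}(\Theta)$ whitens by $\Theta$ and computes $S=\textsc{Reweight}(V,I)$. It returns $I-P_V(S-I)$, where $P_V$ is the orthogonal projection onto $V$ in the Frobenius inner product.
\end{itemize}

\begin{algorithm}[h]
\caption{Robustly Learning a Linear Concentration Model}\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input:} a basis of $V$, the parameters $\eps\le\eps_0$ and $\kappa$, and access to $\eps$-corrupted batches.
\STATE {\bf Output:} $\widehat\Theta\in V$ satisfying~\eqref{eq:goal}.
\STATE Let $T=\lceil\ln d\rceil+2$. Draw a main batch. Every call uses it unless stated otherwise.
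\STATE $\Theta\leftarrow\mle(\textsc{Dominate}(V))$.
\FOR{$\tau=1$ {\bf to} $T$}
\STATE Whiten by $\Theta$, and let $\Pi\leftarrow\textsc{Locate}(\Theta)$.
\STATE Draw a new batch. On it, compute $W\leftarrow\textsc{Dominate}(\Pi V\Pi)$. Let $Z\leftarrow\Pi W\Pi$.
\STATE $S\leftarrow\textsc{Reweight}(V,\,24(I+Z))$.
\STATE $\Theta\leftarrow\mle\big((1-\gamma)S+\gamma(I+Z)\big)$.
\ENDFOR
\STATE Repeat $\Theta\leftarrow\textsc{Refine}(\Theta)$ a total of $\lceil\log_2(1/\eps)\rceil$ times.
\STATE {\bf return} $\Theta$, in the original coordinates.
\end{algorithmic}
\end{algorithm}

The analysis has three steps. The first fit reaches divergence $O(d)$. The loop reduces this to a small constant, by Theorem~\ref{thm:struct}. The final steps reach the stated error. We need one lemma for each subroutine.

\begin{lemma}[An upper bound that is tight on PSD matrices]\label{lem:dominate}
If the batch is $\cA$-regular and spanning, then $W=\textsc{Dominate}(\cA)$ satisfies $W\succeq\Ss$, and $\ip{A,W}\le5\ip{A,\Ss}$ for every PSD $A\in\cA$.
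\end{lemma}
\begin{proof}
We have $U_0\succeq\Ss$. By Lemma~\ref{lem:reweight} and induction, $U_j\succeq\Ss$ for all $j$. For PSD $A\in\cA$, the same lemma and~\eqref{eq:psd} give
\[
\ip{A,U_{j+1}}\le2\ip{A,\Ss}+2\eta\norm{A}_{U_j}\le2\ip{A,\Ss}+\tfrac12\ip{A,U_j}.
\]
Hence $\ip{A,U_J}\le4\ip{A,\Ss}+2^{-J}\ip{A,U_0}$. The claim follows from $U_0\preceq\kappa\Ss$.
\end{proof}

\begin{lemma}[Finding the underestimated directions]\label{lem:locate}
Suppose that the batch is $V$-regular and spanning, and that $D=D(\Theta,\Ts)\le4d$. Then $\textsc{Locate}(\Theta)$ takes $\mathrm{poly}(d,N)$ steps and returns a projector satisfying (i) of Theorem~\ref{thm:struct}.
\end{lemma}
\begin{proof}
The sub-gradients of $h$ have entries in $[0,12d^2N]$, which gives the bound on the number of steps. In whitened coordinates, Lemma~\ref{lem:div}(a) gives $\Ss\preceq(2+D)I\preceq6dI$. By~\eqref{eq:R3}, no point of $G$ is replaced. Since $M_{w^\star}\preceq2\Ss$, we have $h(w^\star)\le2\tr(\Ss-2I)_+\le2D$. So the computed $w$ has $h(w)\le2D+1$.

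Each eigenvalue above $6$ contributes more than $2$ to $h(w)$. Hence $\Pi$ has rank at most $D+1$. By~\eqref{eq:lower}, $(I-\Pi)\Ss(I-\Pi)\preceq2(I-\Pi)M_w(I-\Pi)\preceq12I$.
\end{proof}

\begin{lemma}[Local refinement]\label{lem:refine}
Suppose that the batch is $V$-regular. Let $\Theta\in V$ be positive definite, with $r(\Theta):=\norm{\Theta-\Ts}_{\Theta^{-1}}\le1/20$. Then $\lceil\log_2(1/\eps)\rceil$ applications of \textsc{Refine} give a positive definite $\widehat\Theta\in V$ satisfying~\eqref{eq:goal}.
\end{lemma}
\begin{proof}
Consider one application, with output $\Theta'\in V$. Whiten by $\Theta$ and write $\Ts=I+A$, where $A\in V$ and $\norm{A}_F=r:=r(\Theta)$. Then $\Ss=I-A+A^2\Ss$, so
\[
\Theta'-\Ts=-P_V(S-\Ss)-P_V(A^2\Ss).
\]
The eigenvalues of $\Ss$ lie in $[1-2r,1+2r]$, so Lemma~\ref{lem:reweight} applies with $\beta=2r$. We use $2r^2\le r/10$ and $c_2\sqrt{2\eps r}\le r/8+4c_2^2\eps$. With $c_3=2c_2+8c_2^2$, this gives
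\[
\norm{\Theta'-\Ts}_F\le c_2\big(\eps\ell+\sqrt{2\eps r}\big)+2r^2\le\frac r4+\frac{c_3\eps\ell}2 .
\]
In particular $\Theta'\succeq I/2$, and so $r(\Theta')\le r/2+c_3\eps\ell\le1/20$.

By induction, $r(\widehat\Theta)\le\eps+2c_3\eps\ell$. For $|t|\le1/20$ we have $(1+t)+(1+t)^{-1}-2\le2t^2$. Hence $D(\widehat\Theta,\Ts)\le2r(\widehat\Theta)^2$, and~\eqref{eq:goal} follows from Pinsker's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gd}]
Apply Lemma~\ref{lem:conc} with $\zeta=1/(200(T+1))$, so that each of the $T+1$ batches has size $N=\tO((m+d)/\eps^2)$. In each round, the space $\Pi V\Pi$ has dimension at most $m$ and is fixed before that round's batch is drawn. So with probability at least $0.99$, all batches are spanning, the main batch is $V$-regular, and each other batch is regular for the space of its round. Assume that this holds. The lemmas above are deterministic given these conditions, so the main batch may be reused.

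Let $W_0=\textsc{Dominate}(V)$ and $\Theta_0=\mle(W_0)$. By~\eqref{eq:mle} and Lemma~\ref{lem:dominate},
\[
\ip{\Ts,\Theta_0^{-1}}=\ip{\Ts,W_0}\le5d\qquad\text{and}\qquad\ip{\Theta_0,\Ss}\le\ip{\Theta_0,W_0}=d .
\]
Thus $D(\Theta_0,\Ts)\le5d+d-2d=4d$.

Let $D_\tau$ be the divergence after round $\tau$, and suppose that $D_{\tau-1}\le4d$. In round $\tau$, Lemma~\ref{lem:locate} gives hypothesis (i) of Theorem~\ref{thm:struct}, and Lemma~\ref{lem:dominate} gives (ii). Hence $24(I+Z)\succeq\Ss$, and Lemma~\ref{lem:reweight} gives (iii). We conclude that $D_\tau\le(D_{\tau-1}+1)/1000\le4d$. By induction,
\[
D_T\le4d\cdot1000^{-T}+\tfrac1{999}\le\tfrac1{900}.
\]
By Lemma~\ref{lem:div}(b), the estimate after the loop has $r(\Theta)\le1/20$. Lemma~\ref{lem:refine} now gives~\eqref{eq:goal}. The numbers of runs and fits can be read off the algorithm, and each takes polynomial time.
\end{proof}

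\begin{remark}[Unknown mean]
The usual reduction of~\cite{DKKLMS16} handles $\NN(\mu,\Ss)$ with $\mu$ unknown. Pair the points of each batch at random and use the differences $(x-x')/\sqrt2$, which form a $2\eps$-corrupted batch from $\NN(0,\Ss)$. After whitening by $\widehat\Theta$, the covariance is within $O(\eps\ell)$ of the identity. Robust mean estimation then needs $\tO(d/\eps^2)$ further samples.
\end{remark}

\section{Discussion}\label{sec:disc}

Outliers do not take away the statistical advantage of a Gaussian graphical model, even for polynomial-time algorithms and however badly the model is conditioned. The reweighting objective of~\cite{CDGS20} is enough for this task, provided that it is also applied to a compression of the sufficient statistics.

Several questions remain. We do not know whether a first-order method can match Theorem~\ref{thm:sdp}. Algorithm~\ref{alg:main} needs at least $d$ samples to find $\Pi$, and it needs new batches because the adversary can influence $\Pi$. We have not optimized the running time or the constant $\eps_0$, which is very small in our proof. Finally, we assume that the graph, or a sparse graph containing it, is known. It would be interesting to treat models that are not linear in the precision matrix, such as directed models with large in-degree.

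\appendix

\section{Setting the Constants}\label{app:const}

The constant $c_1$ comes from the proof of Lemma~\ref{lem:conc}. The constant $c_2$ comes from the proof of Lemma~\ref{lem:reweight} and depends only on $c_1$. We then set $c_3=2c_2+8c_2^2$. Finally, we choose $\eps_0\le10^{-6}$ so that, for all $\eps\le\eps_0$,
\[
c_1\eps\ell^2\le\tfrac14,\qquad c_1^2\eps\ell^2\le\tfrac12,\qquad \eta\le\gamma/48,\qquad c_3\eps\ell\le\tfrac1{40}.
\]

\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:missing}

We write $\avg$ for the average over $i\in\{1,\dots,N\}$.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Let $y\in\R^n$ have mean zero and identity covariance, and suppose that its coordinates are polynomials of degree at most $2$ in a Gaussian vector. Let $y_1,\dots,y_N$ be independent copies, where $N\ge Cn\ln^3N/(\eps\zeta)^2$ for a large constant $C$. We claim that with probability at least $1-\zeta/2$, for all $q\in\Delta_{N,4\eps}$ and all unit vectors $v$,
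\begin{equation}\label{eq:stable}
\E_q[v^\top y]=O(\eps\ell)\qquad\text{and}\qquad\E_q[(v^\top y)^2]=1\pm O(\eps\ell^2).
\end{equation}

By Gaussian hypercontractivity~\cite{Jan97}, for $p\ge2$ the $L_p$ norm of a polynomial of degree at most $2$ is at most $p$ times its $L_2$ norm. Hence $(\E|v^\top y|^p)^{1/p}\le p$ and $(\E\norm{y}_2^p)^{1/p}\le p\sqrt n$. Rudelson's inequality~\cite{Rud99} states that
\[
\E\,\norm{\avg y_iy_i^\top-I}_2\le O\Big(\sqrt{\tfrac{\ln N}N}\Big)\big(\E\norm{y}_2^{\ln N}\big)^{1/\ln N}
\]
whenever the right-hand side is below $1$. Here it is $O(\sqrt{n\ln^3N/N})$. We also have $\E\norm{\avg y_i}_2\le\sqrt{n/N}$.

Let $p=2+3\ell$, $L=ep$ and $\phi(s)=\min(s^2,L^2)$. Then $1-\E\phi(v^\top y)\le p^p/L^{p-2}=p^2\eps^3\le\eps$. The function $\phi$ is $2L$-Lipschitz and $\phi(0)=0$. By symmetrization and the contraction principle~\cite{LT91},
\[
\E\sup_{\norm{v}_2=1}\big|\avg\phi(v^\top y_i)-\E\phi(v^\top y)\big|=O\big(L\sqrt{n/N}\big).
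\]
Note that $L=O(\ln N)$. By Markov's inequality, all three deviations above are at most $\eps$ with probability at least $1-\zeta/2$.

On this event, fix $v$ and let $s_i=v^\top y_i$. Then $\avg(s_i^2-\phi(s_i))\le3\eps$. Any $q\in\Delta_{N,4\eps}$ has the form $q_i=(1-b_i)/((1-4\eps)N)$, with $b_i\in[0,1]$ and $\avg b_i=4\eps$. We get $\avg b_is_i^2\le4\eps L^2+3\eps=O(\eps\ell^2)$. By Cauchy--Schwarz, $|\avg b_is_i|=O(\eps\ell)$. Together with $|\avg s_i|\le\eps$ and $|\avg s_i^2-1|\le\eps$, this proves~\eqref{eq:stable}.

A clean weight vector is in particular a weighting of the samples as they were before corruption. To get~\eqref{eq:R1} and~\eqref{eq:R2}, apply~\eqref{eq:stable} to the vector with coordinates $(x^\top A_jx-\ip{A_j,\Ss})/\sqrt2$, where $(A_j)$ is a basis of $\cA$ that is orthonormal for $\norm{\cdot}_{\Ss}$. Condition~\eqref{eq:R3} can fail only if a $\chi^2$ variable with $dN$ degrees of freedom exceeds $2dN$. This has probability at most $2/(dN)\le\zeta/2$. To get the spanning property, apply~\eqref{eq:stable} to $y=\Ts^{1/2}x$. We take $c_1$ at least as large as the implied constants.
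\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reweight}]
Since $\Ss\preceq2U$, condition~\eqref{eq:R3} shows that no point of $G$ is replaced. The last claim of the lemma therefore follows from~\eqref{eq:lower}. For the rest, we may assume that $\cA\ne\{0\}$.

Let $b=\beta+\eps\ell^2$. Below, $A$ ranges over the members of $\cA$ with $\norm{A}_U=1$, and all means and variances are those of $x^\top Ax$. We have $1-\beta\le\norm{A}_{\Ss}\le1+\beta$. By~\eqref{eq:R2}, $\Var_q=2\pm O(b)$ for every clean $q$, including $w^\star$. Define $\rho(w)=\max_A|\E_w-\E_{w^\star}|$.

\emph{A small objective value implies a small error.} Fix $w\in\Delta_{N,2\eps}$, and take $t$ and $q$ from~\eqref{eq:overlap}. Each $u\in\{w,w^\star\}$ can be written as $(1-t)q+tu'$ for a probability vector $u'$. Then $\E_u-\E_q=t(\E_{u'}-\E_q)$, and the law of total variance gives $\Var_u\ge(1-t)\Var_q+t(1-t)(\E_{u'}-\E_q)^2$. Hence
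\[
(\E_u-\E_q)^2\le\frac t{1-t}\big(\Var_u-(1-t)\Var_q\big)\le4\eps\big(\Var_u-2+O(b)\big).
\]
Using this for both choices of $u$, we obtain
\begin{equation}\label{eq:rho}
\rho(w)^2\le8\eps\,(f(w)-2)+O(\eps b).
\end{equation}

\emph{Stationarity implies a small objective value.} Let $A$ attain the maximum in $f(w)$, and let $g_i=(x_i^\top Ax_i-\E_w)^2$. Up to a multiple of the all-ones vector, $g$ is a sub-gradient of $f$ at $w$. We have
\[
g^\top(w-w^\star)=f(w)-\Var_{w^\star}-(\E_w-\E_{w^\star})^2\ge f(w)-2-O(b)-\rho(w)^2 .
\]
Combining this with~\eqref{eq:rho} shows that
\begin{equation}\label{eq:stat}
g^\top(w-w^\star)\le\eps\quad\Longrightarrow\quad f(w)\le2+O(b).
\end{equation}
At a first-order stationary point, some maximizer $A$ gives $g^\top(w-w^\star)\le0$, so~\eqref{eq:stat} applies.

\emph{Gradient descent reaches a small objective value.} All points satisfy $|x_i^\top Ax_i|\le x_i^\top U^{-1}x_i\le4dN$. So $\norm{g}_2\le\Gamma:=\sqrt N(8dN)^2$. A projected step of size $\xi$ satisfies
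\[
\norm{w_{j+1}-w^\star}_2^2\le\norm{w_j-w^\star}_2^2-2\xi\,g_j^\top(w_j-w^\star)+\xi^2\Gamma^2 .
\]
Take $\xi=\eps/\Gamma^2$. While the premise of~\eqref{eq:stat} fails, each step reduces the squared distance to $w^\star$ by more than $\eps^2/\Gamma^2$. This squared distance is initially at most $2$. So the premise holds at some iterate within $\lceil2\Gamma^2/\eps^2\rceil$ steps, and the best iterate has $f(w)\le2+O(b)$.

In both cases, \eqref{eq:rho} gives $\rho(w)=O(\sqrt{\eps b})=O(\eps\ell+\sqrt{\eps\beta})$. By~\eqref{eq:R1}, $|\E_{w^\star}-\ip{A,\Ss}|\le2c_1\eps\ell$. Since $\E_w=\ip{A,M_w}$, the lemma follows.
\end{proof}

\section{One Batch and No Dependence on the Dimension}\label{app:sdp}

In this appendix we prove Theorem~\ref{thm:sdp}. By Lemma~\ref{lem:conc}, one batch of size $N=\tO(m/\eps^2)$ is $V$-regular with probability at least $0.99$, and we assume that it is. Lemma~\ref{lem:refine} does not need the batch to be spanning. It therefore suffices to find a positive definite $\Theta\in V$ with $r(\Theta)\le1/20$.

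The idea is to search for the precision matrix and its inverse together. The identity behind Lemma~\ref{lem:div}(b) then has a sum-of-squares proof of constant degree, and this proof does not involve the data.

\subsection{The Program}

Replace every point with $\norm{x}_2^2>2dN\kappa$ by $0$. By~\eqref{eq:R3}, this does not affect $G$. The variables are $w\in\R^N$, $\Theta\in V$, a symmetric matrix $\Sigma$ and a square matrix $L$. Let $r_i(A)=x_i^\top Ax_i-\ip{A,\Sigma}$. The constraints are
\begin{gather}
w_i^2=w_i,\qquad\avg w_i=1-\eps,\qquad\Theta=LL^\top,\qquad\Theta\Sigma=I,\label{eq:S1}\\
\big(\avg w_ir_i(A)\big)^2\le\eps\tr(A\Sigma A\Sigma),\qquad\avg w_ir_i(A)^2\le3\tr(A\Sigma A\Sigma)\qquad\text{for all }A\in V.\label{eq:S2}
\end{gather}
In an orthonormal basis of $V$, each condition in~\eqref{eq:S2} says that an $m\times m$ matrix of polynomials is PSD. We encode it by equating that matrix to $F^\top F$, for a new matrix of variables $F$.

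Let $g$ be the indicator vector of $G$. By~\eqref{eq:R1}, \eqref{eq:R2} and the choice of $\eps_0$, the system has a solution with $(w,\Theta,\Sigma)=(g,\Ts,\Ss)$. Its norm is at most $\mathrm{poly}(d,N,\kappa)$, and we add this bound as a constraint.

A \emph{pseudo-expectation of degree $8$} is a linear functional $\pE$ on polynomials of degree at most $8$. It satisfies $\pE1=1$, is nonnegative on squares, and vanishes on multiples of the constraint equations. Finding one is a semidefinite program of polynomial size (see~\cite{HL18,KSS18}). We find one and output $\overline\Theta=\pE\,\Theta\in V$. The program can be solved to accuracy $\delta$ in time $\mathrm{poly}(d,N,\log\kappa,\log(1/\delta))$. All coefficients in the proof below are at most $\mathrm{poly}(d,N,\kappa)$, so $\delta=1/\mathrm{poly}(d,N,\kappa)$ changes its conclusion negligibly. We treat $\pE$ as exact.

\subsection{Any Pseudo-Expectation Suffices}

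\begin{lemma}\label{lem:sos}
Every such pseudo-expectation satisfies $\norm{\overline\Theta-\Ts}_{\Ss}^2\le200\eps$.
\end{lemma}
\begin{proof}
By a linear change of variables we may assume that $\Ss=\Ts=I$. Equalities below hold modulo the constraints. An inequality means that the difference is a sum of squares modulo the constraints. All degrees are at most $8$.

\emph{Step 1: bounding the variances by the divergence.} Transposing $\Theta\Sigma=I$ gives $\Sigma\Theta=I$. Let $E=\Sigma+\Theta-2I$ and $D=\tr E$. Then
\[
E=(\Sigma-I)\Theta(\Sigma-I)=KK^\top,\qquad\text{where }K=(\Sigma-I)L .
\]
So $D\ge0$. If $k_a$ denotes the $a$-th row of $K$, then
\[
D^2-\tr E^2=\sum_{a,b}\big(\norm{k_a}_2^2\norm{k_b}_2^2-\ip{k_a,k_b}^2\big),
\]
which is a sum of squares by Lagrange's identity. Expanding both sides shows that $(\Theta-I)^2+(\Sigma-I)^2=E^2+2E$. Therefore
\begin{equation}\label{eq:sc}
\norm{\Theta-I}_F^2+\norm{\Sigma-I}_F^2\le D^2+2D .
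\end{equation}

\emph{Step 2: bounding the divergence by the variances.} Let $A=I-\Theta$. Since $I=\Ts\in V$, this is a member of $V$ whose coordinates are affine in the variables. We have $A\Sigma=\Sigma-I$, and so $\tr(A\Sigma A\Sigma)=\norm{\Sigma-I}_F^2$. Let $r_i=r_i(A)$ and $s_i=x_i^\top Ax_i-\tr A$. For every $i$, $s_i-r_i=\ip{A,\Sigma-I}=D$. Hence
\[
D=D\cdot\avg(1-w_ig_i)+\avg g_is_i-\avg(1-w_i)g_is_i-\avg w_ir_i+\avg(1-g_i)w_ir_i .
\]
We bound the squares of the five terms.

For the first term, $(\avg(1-w_ig_i))^2\le\avg(1-w_ig_i)^2=\avg(1-w_ig_i)\le2\eps$. The last step holds because $2\eps-\avg(1-w_ig_i)=\avg(1-g_i)(1-w_i)^2$.

For the next two terms, recall that $(g,I,I)$ satisfies~\eqref{eq:S2}. These are inequalities between quadratic forms in $A$, so they have sum-of-squares proofs. With Cauchy--Schwarz, they give
\[
(\avg g_is_i)^2\le\eps\norm{\Theta-I}_F^2,\qquad\big(\avg(1-w_i)g_is_i\big)^2\le\eps\avg g_is_i^2\le3\eps\norm{\Theta-I}_F^2 .
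\]
For the last two terms, the constraints~\eqref{eq:S2} and Cauchy--Schwarz give
\[
(\avg w_ir_i)^2\le\eps\norm{\Sigma-I}_F^2,\qquad\big(\avg(1-g_i)w_ir_i\big)^2\le\eps\avg w_ir_i^2\le3\eps\norm{\Sigma-I}_F^2 .
\]
The square of a sum of five terms is at most five times the sum of their squares. Using~\eqref{eq:sc},
\[
D^2\le5\big(2\eps D^2+4\eps(D^2+2D)\big)=30\eps D^2+40\eps D .
\]

\emph{Step 3: rounding.} Applying $\pE$ and using $30\eps\le1/2$, we get $(\pE D)^2\le\pE D^2\le80\eps\,\pE D$. Thus $\pE D\le80\eps$ and $\pE D^2\le6400\eps^2$. By~\eqref{eq:sc},
\[
\norm{\overline\Theta-I}_F^2\le\pE\norm{\Theta-I}_F^2\le6400\eps^2+160\eps\le200\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Since $\eps\le10^{-6}$, Lemma~\ref{lem:sos} gives $\norm{\overline\Theta-\Ts}_{\Ss}\le1/50$. Hence $\overline\Theta\succeq\Ts/2$, and $r(\overline\Theta)\le2\norm{\overline\Theta-\Ts}_{\Ss}\le1/20$. Lemma~\ref{lem:refine}, applied to the same batch, completes the proof.
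\end{proof}

\end{document}
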